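# Speed Limits for Collaboration in Academia: Optimal h-Index Growth in the Academic Collaboration Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Academic Collaboration game of Ma, Muthukrishnan, Thompson and Cormode, a researcher's yearly potential is her h-index plus one, and a paper's citations equal the potential invested in it. In $n$ years a lone researcher reaches an h-index of about $\sqrt{2n}$, and a pair reaches $n/2$. We determine how fast the h-index of one member of a community of $N$ researchers can grow in the long run. With at most two authors per paper, no static network gives anyone a growth rate above $1/2$, while the best dynamic rate is $\ln\ln N+O(1)$. With at most $k$ authors, for fixed $k\ge3$, the best rate is $\Theta\big(e^{\sqrt{2\ln(k-1)\ln N}}/\sqrt{\ln N}\big)$, and a static hierarchy achieves this order. For fixed $k$ and large $N$, the optimal rates occur, to the same precision, in equilibria. When welfare is the long-run average growth rate, the price of stability tends to $1$ and the price of anarchy is infinite.

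## 1 Introduction

Successful researchers attract resources, and resources produce further success. A community can direct this feedback: its members can pool their effort, take turns, or work for a few favored colleagues. How much can such arrangements achieve, and how much is lost by treating the collaboration network as fixed?

Ma, Muthukrishnan, Thompson and Cormode [9] built a game in which these questions are precise. They showed that a partner turns square-root growth of the h-index into linear growth. They also warned that static models may be misleading, since pairs that are stable in the static game are unstable in the dynamic one. They left open the dynamic equilibria, the prices of anarchy and stability, and papers with more than two authors.

Our first result is that, with two authors per paper, the gap between the static and dynamic games is unbounded as the community grows. Our second is that a third author changes the growth law and reduces this gap to a constant factor. The table gives the largest long-run yearly growth of one player's h-index among $N$ players.

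| Authors per paper | Static | Dynamic |
|---|---|---|
| at most $2$ | exactly $1/2$ | $\ln\ln N+O(1)$ |
| at most $k$, for fixed $k\ge3$ | $\Theta(\Psi_k(N))$ | $\Theta(\Psi_k(N))$ |

Here
$$\Psi_k(N)=\frac{\exp\sqrt{2\ln(k-1)\,\ln N}}{\sqrt{\ln N}}.$$

Our contributions are:

- Matching upper and lower bounds for every entry of the table (Theorems 4, 7 and 10).
- The extremal distribution of success. The largest possible fraction of players sustaining rate $x$ decays doubly exponentially for $k=2$ and log-normally for $k\ge3$ (Corollary 11).
- A limit on shared gains. If anyone sustains a rate above $k/4$, someone else sustains less than $k/4$ (Theorem 12).
- For fixed $k$ and large $N$, equilibria that attain the dynamic rates in the table and resist coalitions of size $N^{\Omega(1)}$, together with the asymptotic prices of stability and anarchy (Theorem 14).

### 1.1 Related Work

The closest work is [9], from which we take the model, the equilibrium notion, the h-preference order, and the growth bounds for one and two players. We know of no earlier bounds on the optimal growth in larger communities.

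Hirsch [7] proposed comparing researchers by the slope of the h-index over time, which is the quantity we optimize. De Keijzer and Apt [5] and van Bevern et al. [13] study how to raise an h-index by merging existing articles. Jackson and Wolinsky [8] and Boncinelli et al. [2] study the stability and efficiency of coauthorship networks and teams. In these models, success does not feed back into research capacity. Shockley [12] observed log-normal productivity in research laboratories; our log-normal tail is an extremal statement about the game.

The effect of population size on the speed of an advancing front is a classical topic [3], recently studied for a stochastic model of research communities by Nunn et al. [10]. Comparison with a moving exponential, used in Proposition 5, is a standard device for such fronts. Our equilibria use trigger strategies [6] under the overtaking criterion [11]. Ali and Liu [1] develop a general theory of deterring coalitions in repeated games. Stability against pairs goes back to Gale and Shapley [4].

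## 2 Methodology

### 2.1 The Game

There are $N$ players, and a paper may have at most $k\ge2$ authors. The case $k=2$ is the game of [9]. A player's *citation profile* is the multiset of citation counts of her papers. The h-index $h(Z)$ of a profile $Z$ is the largest $h$ such that $Z$ has at least $h$ entries that are at least $h$. Let $h_n(a)$ be the h-index of player $a$ at the end of year $n$. Profiles start empty unless stated otherwise.

- **Actions.** In year $t$, player $a$ splits her potential $Q_t(a)=h_{t-1}(a)+1$ into integer investments in papers. A paper is specified by a serial number and a set of at most $k$ players eligible to invest in it.
- **Outcome.** The authors of a paper are those who invest a positive amount. It immediately receives as many citations as the total investment, and none later.
- **Utility.** Player $a$ cares about the sequence $h_n(a)$. A sequence $f_n$ *overtakes* $g_n$ if $\limsup(f_n-g_n)>0$ and $\liminf(f_n-g_n)\ge0$.

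A strategy is a deterministic function of the year and the *state*, which is the list of all profiles. A strategy profile is an *$r$-stable equilibrium* if no nonempty set of at most $r$ players can change strategies so that each member's new utility overtakes her old one. The equilibria of [9] are the case $r=2$.

A *play* is any feasible infinite sequence of actions. We use the following notation.

| Notation | Description |
|---|---|
| $\underline m(a)=\liminf h_n(a)/n$ | sustained rate of $a$ |
| $\overline m(a)=\limsup h_n(a)/n$ | peak rate of $a$ |
| $R_k(N)$, $\overline R_k(N)$ | suprema of $\underline m(a)$, $\overline m(a)$ over all plays |
| $\mu_n=\frac1N\sum_a h_n(a)$ | average h-index |
| $\liminf \mu_n/n$ | welfare of a play |
| $W_k(N)$ | supremum of welfare over all plays |

A play is *static* if there is a finite list of projects $e$, each with a fixed set of at most $k$ members, such that the following holds from some year on. Every paper belongs to a project, and each project yields at most one paper a year. Each member $a$ invests $\alpha_{a,e}Q_t(a)+O(1)$ in project $e$, for fixed fractions $\alpha_{a,e}\ge0$ with $\sum_e\alpha_{a,e}=1$. This is the static game of [9], allowing an initial period and bounded rounding.

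### 2.2 Preliminaries

We use two facts from [9, Propositions 1 and 4]. A player who writes one solo paper each year has $h_n\sim\sqrt{2n}$. Two players who put all their potential into the same paper each year have
$$h_n\ge\lfloor n/2\rfloor, \tag{1}$$
whether or not others contribute. Indeed, by induction they reach $\lfloor h/2\rfloor$ by year $h$, and each of their next $h$ papers has at least $h$ citations.

Write $Z\succeq Z'$ if $h(Z)\ge h(Z')$ and, for every $z>h(Z)$, the profile $Z$ has at least as many entries $\ge z$ as $Z'$ does. A *schedule* is a play in which each player puts all the potential not spent on joint papers, her *surplus*, into a single solo paper.

**Lemma 1.** *Fix a play, and suppose each player instead starts with a profile that is $\succeq$ her original one. Then there is a schedule with the same joint papers in which every profile remains $\succeq$ its counterpart in every year. This remains true if outsiders contribute to a player's surplus paper, or if extra years of solo work are inserted.*

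*Proof.* Let $Z\succeq Z'$, and add new papers $X$ and $X'$ respectively. Suppose that $X$ has at least as many entries $\ge z$ as $X'$ for every $z>h(Z)$. Then the same comparison holds for $Z\cup X$ and $Z'\cup X'$. Either $h(Z'\cup X')\le h(Z)$, or the comparison applies at $z=h(Z'\cup X')$. In both cases $Z\cup X\succeq Z'\cup X'$.

Now use induction on the year. The joint papers are affordable because $h(Z)\ge h(Z')$. An original solo paper has more than $h(Z)$ citations only if it uses all of its author's potential, and then her new surplus paper is at least as large. An inserted year is the case $X'=\emptyset$. ∎

Thus any schedule can be restarted in any year, from any state, without lowering its rates. Conversely, finitely many years of solo work produce a profile $\succeq$ any given one. So $\overline R_k(N)$ also bounds peak rates from arbitrary initial profiles, and solo work from any profile gives $h_n=O(\sqrt n)$.

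A *token* is an investment of one unit. After an initial period of solo work, a player can afford any fixed number of tokens each year.

**Lemma 2.** *Suppose that in every sufficiently late year $t$, player $a$ is an author of $d$ papers with at least $yt-o(t)$ citations each, where $y>0$. Then $\underline m(a)\ge dy/(d+y)$.*

*Proof.* Fix $0<z<dy/(d+y)$, so that $d(1-z/y)>z$. Her papers from the years between $(z/y+o(1))n$ and $n$ have at least $zn$ citations. There are $d(1-z/y)n-o(n)$ of them, which exceeds $zn$ for large $n$. ∎

**Lemma 3.** *In every play, $\mu_n\le kn+1$ and $\limsup\mu_n/n\le k/2$. In particular, all peak rates are finite.*

*Proof.* Player $a$ has at least $h_n(a)^2$ citations, and each unit of potential is credited to at most $k$ authors. By Cauchy–Schwarz,
$$\mu_n^2\le k\sum_{t\le n}(\mu_{t-1}+1)\le kn(\mu_n+1).$$
This gives $\mu_n\le kn+1$. The first inequality then gives $c^2\le kc/2$ for $c=\limsup\mu_n/n$. ∎

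## 3 Evaluation

### 3.1 Static Two-Author Game

We first show that no fixed network, however unequal, improves on a pair for even one of its members.

**Theorem 4.** *Let $k=2$. In every static play, every player has peak rate at most $1/2$. For $N\ge2$, some static play has a player with sustained rate $1/2$.*

*Proof.* The second claim follows from the first and (1). For the first, put
$$c_a=\overline m(a),\qquad q_{a,e}=\alpha_{a,e}c_a,\qquad y_e=\sum_a q_{a,e}.$$
Call $q_{a,e}$ the *share* of $a$ in $e$; her shares sum to $c_a$. In year $t$, project $e$ produces at most $y_et+o(t)$ citations. Call a project of $a$ *useful* to her if $y_e>c_a$. If $c_a>0$, counting her papers along years in which $h_n(a)/n\to c_a$ gives
$$c_a\le\sum_{e\text{ useful to }a}(1-c_a/y_e).$$

Let $g(y)=\max\{1/3,\ y/(1+y)\}$. Let $\lambda\ge1$ be least such that $q_{a,e}\le\lambda g(y_e/\lambda)$ for all $a,e$. It exists because the right side is continuous, increasing and unbounded in $\lambda$. Divide all the $c_a$, $q_{a,e}$ and $y_e$ by $\lambda$. In these units,
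$$q_{a,e}\le g(y_e),\qquad \lambda c_a\le\sum_{e\text{ useful to }a}(1-c_a/y_e)\quad\text{if }c_a>0. \tag{2}$$
If $y_e>1/2$, one member's share is at most $y_e/(1+y_e)$. Hence every member's share is at least $y_e^2/(1+y_e)$.

*Step 1: all $c_a\le1/2$ in the new units.* Suppose $c=c_a>1/2$. Let $a$ have $d\ge1$ useful projects, and let $y>c$ be the mean of their values $y_e$. The function $y^2/(1+y)$ is convex and $1-c/y$ is concave. Her budget and (2) therefore give
$$\frac{dy^2}{1+y}\le c\le\frac{dy}{d+y}.$$
Hence $y^2+(d-1)y\le1$, and $y>1/2$ forces $d\le2$. If $d=1$, then $y\le1$ and $c\le1/2$. If $d=2$, then $y<2/3$ and $c<1/2$. Both are contradictions.

*Step 2: $\lambda=1$.* Otherwise, minimality gives $q_{a,e}=g(y_e)\ge1/3$ for some $a,e$. The share of $a$ in any other project $f$ is at most $c_a-1/3\le1/6$. This rules out $y_f>1/2$. So her coauthor's share in $f$ is at most $1/3$, and $y_f\le c_a$. Thus only $e$ can be useful to her, and (2) gives $c_a<1-c_a/y_e$. Then
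$$c_a<\frac{y_e}{1+y_e}\le q_{a,e}\le c_a,$$
a contradiction. ∎

### 3.2 Dynamic Two-Author Game

We begin with an upper bound that holds in every year. A paper that helps a player advance requires either a large investment from her or a coauthor who is already almost as successful. We count the two kinds separately.

**Proposition 5.** *Let $k=2$, $n\ge1$ and $x\ge15$. In every play, at most $N\exp(1-e^{x-8})$ players have $h_n\ge xn$.*

*Proof.* Put $v=x-1\ge14$ and $\lambda=e^{v-7}/n$. Define
$$F_t(L)=|\{a:h_t(a)\ge L\}|,\qquad G_t(L)=N\exp\big(1+\lambda(vt-L)\big).$$
We show by induction on $T\le n$ that $F_T(L)\le G_T(L)$ for all real $L$. The proposition is the case $T=n$, $L=xn$.

It suffices to treat integers $L$. The claim is trivial if $L\le vT+1/\lambda$, and otherwise $F_0(L)=0$. So assume $T\ge1$ and $L>vT+1/\lambda$. Set
$$u=\lambda vT,\qquad D=\frac{\ln(1+u)}{\lambda}\le vT,\qquad d_s=\max\{vs,D\}\quad(1\le s\le T).$$

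For each player $a$ with $h_T(a)\ge L$, choose $L$ of her papers with at least $L$ citations, published no later than the year in which her h-index first reached $L$. Her potential in those years was at most $L$. A chosen pair (player, paper) from year $T+1-s$ is *earned* if she invested more than $d_s-1$ in the paper, and *given* otherwise.

*Earned pairs.* One player has at most $L/(d_s-1)\le\frac v{v-1}L/d_s$ earned pairs in year $T+1-s$. The function $u/\ln(1+u)$ is increasing and $u\le ve^{v-7}$, so
$$\frac{vT}{D}=\frac{u}{\ln(1+u)}\le\frac{ve^{v-7}}{v-7}\le e^{v-6}.$$
Therefore
$$\sum_{s=1}^T\frac1{d_s}\le\int_0^T\frac{ds}{\max\{vs,D\}}=\frac{1+\ln(vT/D)}{v}\le\frac{v-5}{v}.$$
Each of the $F_T(L)$ players thus has at most $L(v-5)/(v-1)$ earned pairs. She has at least $4L/(v-1)\ge4T$ given pairs.

*Given pairs.* Put $\ell_s=L-d_s>1/\lambda$. In a given pair from year $T+1-s$, the coauthor invested at least $\ell_s+1$. Since papers have at most two authors, this investment determines the pair. A player who makes $j$ such investments that year has $h_{T-s}\ge j\ell_s$. By induction, the number of given pairs from that year is at most
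$$\sum_{j\ge1}F_{T-s}(j\ell_s)\le\frac{G_{T-s}(\ell_s)}{1-e^{-\lambda\ell_s}}\le2G_T(L)\,e^{\lambda(d_s-vs)}.$$
Moreover,
$$\sum_{s=1}^Te^{\lambda(d_s-vs)}\le\int_0^T\max\{1,e^{\lambda(D-vs)}\}\,ds\le T+\frac{e^{\lambda D}-1}{\lambda v}=2T.$$
Comparing the two counts of given pairs yields $4T\,F_T(L)\le4T\,G_T(L)$. ∎

For the lower bound, we let players work toward deadlines. A player aims all her papers at one fixed citation count, slightly above what her coauthors will be able to supply at the deadline. As they improve, she needs to add less to each paper. Her output is then a harmonic sum, which can be arbitrarily large compared with the time spent.

A *pool of rate $c$* is a schedule in which, in every sufficiently late year $t$, some member has surplus at least $ct$. An outsider *uses* the pool in such a year by writing a paper with that member, who invests her whole surplus. By Lemma 1, this does not lower the pool's rate.

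Four players suffice for a pool of rate $1/5$. One pair collaborates in odd years and works alone in even years, and the other pair does the reverse. By (1) and Lemma 1, all four have $h_t\ge t/4-O(1)$.

**Lemma 6.** *Let $k=2$, $c\ge1/5$ and $\varepsilon=e^{-c-4}$. If there is a pool of rate $c$ with $M$ members, then there is a pool of rate $(1+\varepsilon)c$ with at most $M\varepsilon^{-3}$ members.*

*Proof.* Put
$$\rho=1+\varepsilon,\qquad J=\lceil1/\varepsilon\rceil,\qquad d=\lceil c/\varepsilon\rceil,\qquad d'=\lceil1/(2\varepsilon)\rceil.$$
Take $J$ new players, and give each her own $d+d'$ copies of the pool. The total number of players is at most
$$J(1+d+d')M\le\frac2\varepsilon\cdot\frac{c+1}\varepsilon\,M\le M\varepsilon^{-3}.$$

In every late year, each new player uses $d$ of her pools, investing one token with each. By Lemma 2, her sustained rate is at least $dc/(d+c)\ge c/\rho$. So in every late year $t$, she has at least $ct/\rho^2$ potential left after paying the tokens.

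For each large integer $i$, assign the deadline $T=\rho^i$ to the new player numbered $i\bmod J$. She prepares in the years of $(T/2,T]$ and provides the surplus in the years of $(T,\rho T]$. Since $\rho^J\ge2\rho$, her assignments do not overlap.

Her target is $L=\lceil c\rho^2T\rceil+d$. In a preparation year $t$, put $w_t=\lceil L-ct\rceil$. She uses $\lfloor ct/(\rho^2w_t)\rfloor$ of her other pools and invests $w_t$ with each. This is affordable, and each resulting paper has at least $L$ citations. She has enough pools, because $w_t\ge c(\rho^2-1)T\ge2\varepsilon ct$.

We have $w_t=c(\rho^2T-t)+O(1)$ as $T\to\infty$, and rounding down loses at most one paper per year. So the number of these papers, divided by $T$, is at least
$$\int_{1/2}^1\frac{z\,dz}{\rho^2(\rho^2-z)}-\frac12-o(1)=\ln\frac{\rho^2-1/2}{\rho^2-1}-\frac1{2\rho^2}-\frac12-o(1).$$
Since $\rho^2-1\le3\varepsilon$, this is at least $\ln\frac1{6\varepsilon}-1-o(1)$, which exceeds $c+1$ for large $T$. Also $c\varepsilon\le e^{-5}$, so $L\le(c+3c\varepsilon)T+O(1)<(c+1)T$ for large $T$. Her h-index therefore reaches $L$ by the deadline.

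In each year $t\in(T,\rho T]$ she pays only her $d$ tokens. Her surplus is then at least $c\rho^2T\ge\rho ct$. These intervals cover all late years. ∎

**Theorem 7.** *As $N\to\infty$, both $R_2(N)$ and $\overline R_2(N)$ equal $\ln\ln N+O(1)$. The lower bound is attained by a player whose joint papers cost her only a fixed number of tokens per year.*

*Proof.* Proposition 5 gives $\overline R_2(N)\le\max\{15,\ 8+\ln(1+\ln N)\}$.

For the lower bound, iterate Lemma 6 from $c_0=1/5$ and $M_0=4$. We obtain pools of rates $c_j$ and sizes $M_j$ with
$$c_{j+1}=c_j(1+e^{-c_j-4}),\qquad \ln M_{j+1}-\ln M_j\le3(c_j+4)\le63c_j.$$
By convexity, $e^{c_{j+1}}-e^{c_j}\ge e^{c_j}(c_{j+1}-c_j)=e^{-4}c_j$. Summing over $j$ gives
$$\ln M_j\le\ln4+63e^4e^{c_j}.$$
The $c_j$ tend to infinity in steps smaller than $1$. So for every $x\ge1$ there is a pool of rate $x$ with $\exp(O(e^x))$ members.

Let one further player use $\lceil x^2\rceil$ copies of this pool, investing a token with each. By Lemma 2, her sustained rate is at least $x^2/(x+1)\ge x-1$. The construction has $\exp(O(e^x))$ players, so we may take $x=\ln\ln N-O(1)$. Any remaining players work alone. ∎

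### 3.3 Multi-Author Game

Now fix $k\ge3$ and put $\kappa=k-1$. A paper can combine the potential of $\kappa$ players for the benefit of one more. The next bound shows that this is essentially the only source of large rates.

**Proposition 8.** *There is an absolute constant $C$ such that, for $k\ge3$, every play and all integers $p,t\ge1$,*
$$S_p(t):=\sum_aQ_t(a)^p\le NA_pt^p,\qquad\text{where}\quad A_p\le\frac{C^p\kappa^{1+p(p-1)/2}}{p!}.$$

*Proof.* Define $A_1=k$ and
$$A_{p+1}=(4p)^{p+1}+\frac{8\kappa^pA_p}{p+1}.$$
We use induction on $p$. The case $p=1$ follows from Lemma 3, and the case $t=1$ is trivial. So consider $S_{p+1}(n+1)$ with $n\ge1$.

Call a player *senior* if $h_n(a)\ge4pn$. The other players contribute at most $N(4pn)^{p+1}$.

Let $a$ be senior, with $h=h_n(a)$. She has $h$ papers with at least $h$ citations, all written when her potential was at most $h$. She invested at most $nh$ in them altogether, so at least $h/2$ of them received at most $2n$ from her. In each of those, her at most $\kappa$ coauthors invested at least $h(1-\frac1{2p})$ in total. By convexity, their investments $q_b$ satisfy
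$$\sum_bq_b^p\ge\kappa^{1-p}h^p\Big(1-\frac1{2p}\Big)^p\ge\tfrac12\kappa^{1-p}h^p.$$

Sum this over these papers and over all senior players. Each investment is counted by at most $\kappa$ players. The $p$-th powers of one player's investments in year $t$ sum to at most the $p$-th power of her potential. Hence
$$\sum_{a\text{ senior}}h_n(a)^{p+1}\le4\kappa^p\sum_{t\le n}S_p(t)\le\frac{4\kappa^pNA_p\,(n+1)^{p+1}}{p+1}.$$
For a senior player, $(h+1)^{p+1}\le(1+\frac1{4p})^{p+1}h^{p+1}\le2h^{p+1}$. This completes the induction.

Finally, $B_p=p!\,A_p\kappa^{-1-p(p-1)/2}$ satisfies $B_1\le2$ and
$$B_{p+1}\le8B_p+(4p)^{p+1}(p+1)!\,2^{-p(p+1)/2}.$$
The last term is bounded by an absolute constant, so $B_p=O(8^p)$. ∎

**Proposition 9.** *Let $k\ge3$ and $j\ge1$. There is a static play with at most $\kappa^{(j+1)^2/2}$ players in which one player has sustained rate at least $c_j=\kappa^{j-1}/(j+1)$. Her joint papers cost her only a fixed number of tokens per year.*

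*Proof.* We build hierarchies, each with a *head*. At level $1$, two players put all their potential into one paper each year, and the head adds a token. By (1), the paper of year $t$ has at least $t$ citations. Lemma 2 gives the head rate at least $1/2=c_1$.

At level $j+1$, take $\kappa^{j+1}$ hierarchies of level $j$, and group their heads into $\kappa^j$ teams of size $\kappa$. In every late year, each team puts all its surplus into one paper, and a new head adds a token. These papers have $k$ authors and at least $\kappa c_jt-o(t)$ citations. By Lemma 2, the new head has sustained rate at least
$$\Big(\frac1{\kappa^j}+\frac1{\kappa c_j}\Big)^{-1}=\frac{\kappa^j}{j+2}=c_{j+1}.$$

Each player invests all but a bounded amount in a single project, so the play is static. The sizes satisfy $N_1=3$ and $N_{j+1}+1\le\kappa^{j+1}(N_j+1)$. Thus $N_j\le4\kappa^{j(j+1)/2-1}\le\kappa^{(j+1)^2/2}$. ∎

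**Theorem 10.** *For fixed $k\ge3$, both $R_k(N)$ and $\overline R_k(N)$ are $\Theta(\Psi_k(N))$ as $N\to\infty$. The lower bound is attained by a static play.*

*Proof.* Let $p_0=\sqrt{2\ln N/\ln\kappa}$, so that $N=\kappa^{p_0^2/2}$ and $\kappa^{p_0}/p_0=\Theta(\Psi_k(N))$. Proposition 8 with $p=\lceil p_0\rceil$, together with $p!\ge(p/e)^p$, gives
$$\overline R_k(N)\le(NA_p)^{1/p}\le Ce\,\kappa^{p_0+1}/p_0.$$
Proposition 9 with $j=\lfloor p_0\rfloor-1$ gives $R_k(N)\ge\kappa^{p_0-3}/p_0$. ∎

### 3.4 Distribution of Success

Let $\phi_k(x)$ be the supremum, over all $N$ and all plays, of the fraction of players whose sustained rate is at least $x$.

**Corollary 11.** *As $x\to\infty$,*
$$\phi_2(x)=\exp\big(-\Theta(e^x)\big),\qquad \phi_k(x)=\exp\Big(-(1+o(1))\frac{\ln^2x}{2\ln(k-1)}\Big)\quad\text{for fixed }k\ge3.$$

*Proof.* For $k=2$, the upper bound is Proposition 5 applied at $x-1$ in a late year. For $k\ge3$, Proposition 8 gives $\phi_k(x)\le A_px^{-p}$, and we take $p=\lceil\ln x/\ln\kappa\rceil$.

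For the lower bounds, count the one leading player in Theorem 7, or in Proposition 9 with the least $j$ such that $c_j\ge x$. This $j$ is $(1+o(1))\ln x/\ln\kappa$. ∎

Large rates are therefore rare. They also come at someone's expense.

**Theorem 12.** *Let $k\ge2$. If some player in a play has sustained rate above $k/4$, then another has sustained rate below $k/4$. In particular, for $k=2$ and even $N$, a perfect matching maximizes the smallest sustained rate over all plays.*

*Proof.* Suppose $\underline m(a)\ge k/4$ for every $a$. We show that equality holds for every $a$. Fix $0<c_a<\underline m(a)$, and put
$$I_n(a)=\sum_{s\le n}\frac{h_s(a)}{s(s+1)}.$$
For large $s$, the value $h_s(a)$ is at most the number of papers of $a$, published by year $s$, with at least $c_as$ citations. A paper from year $t$ with $y$ citations is counted only for $t\le s\le z$, where $z=y/c_a$. If $z\ge t$, its total weight is at most
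$$\frac1t-\frac1{z+1}\le\frac{z+1}{4t^2}\le\frac{y}{c_a}\cdot\frac{t+1}{4t^3}.$$
Each paper has at most $k$ authors, and the citations created in year $t$ total $\sum_aQ_t(a)$. Therefore
$$\sum_ac_aI_n(a)\le O(1)+\frac k4\sum_{t\le n}\frac{t+1}{t^3}\sum_aQ_t(a)\le O(1)+\frac k4\sum_aI_n(a).$$
The last step uses $Q_t(a)\le h_t(a)+1=O(t)$, from Lemma 3.

Choose a subsequence along which each $I_n(a)/\ln n$ converges to a limit $\iota_a$. These limits are finite and at least $k/4$. Dividing by $\ln n$ and then letting $c_a\uparrow\underline m(a)$ gives
$$\sum_a\big(\underline m(a)-k/4\big)\iota_a\le0.$$
So every $\underline m(a)$ equals $k/4$. The statement about matchings follows from (1). ∎

### 3.5 Equilibria

We now show that self-interested players can sustain these outcomes. A large community can occasionally lift each member above anything that a small coalition could reach alone.

**Lemma 13.** *Let $r<N$. A schedule in which every player has peak rate greater than $\overline R_k(r)$ is the outcome of an $r$-stable equilibrium.*

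*Proof.* Each player follows the schedule whenever the state is the one scheduled for that year. Otherwise she splits all her potential into solo papers with one citation each.

Suppose a set $B$ of at most $r$ players deviates. If the state never differs from the schedule, nobody gains. Otherwise let $t_0$ be the first year at whose end it differs, and take $b\notin B$.

At that time $b$ has at least as many one-citation papers as scheduled. This is because her solo papers are unaffected, and scheduled joint papers have at least two citations. Her potential is now at least $2$. So next year she adds at least two one-citation papers, while the schedule adds at most one. By induction, the state never agrees with the schedule again.

After year $t_0$, the members of $B$ therefore receive no outside investment. By Lemma 1, their peak rates are at most $\overline R_k(r)$. For each member, the new h-index minus the scheduled one has lower limit $-\infty$, so it does not overtake. ∎

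The *price of stability* and the *price of anarchy* are the ratios of $W_k(N)$ to the supremum and the infimum of equilibrium welfare, respectively.

**Theorem 14.** *Fix $k\ge2$. There is $\gamma>0$ such that the following hold for all sufficiently large $N$, with $r=\lfloor N^\gamma\rfloor$.*

*(a) Some $r$-stable equilibrium has welfare $(1-o(1))W_k(N)$ and contains a player with sustained rate $\ln\ln N-O(1)$ if $k=2$, or $\Omega(\Psi_k(N))$ if $k\ge3$.*

*(b) Some $r$-stable equilibrium has welfare $0$.*

*In particular, for $2$-stable equilibria, the price of stability tends to $1$, and the price of anarchy is infinite for all large $N$.*

*Proof.* Let $M=\lfloor N/\ln N\rfloor$. Let $x$ be the sustained rate guaranteed for $M$ players by the construction in Theorem 7 or Theorem 10. Then $x=\ln\ln N-O(1)$ if $k=2$, and $x=\Omega(\Psi_k(N))$ if $k\ge3$. By the upper bounds in those theorems, we can choose $\gamma$ so that $x>\overline R_k(r)+2$ for all large $N$.

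To *promote* a group of at least $M$ players, take its members in turn. For each, restart that construction within the group with her as the leading player, and run it until she has $h_n/n>x-1$. By Lemma 1, a promotion takes finitely many years. A player whose group is promoted infinitely often has peak rate greater than $\overline R_k(r)$.

For (b), alternate promotions of the whole population with periods of solo work. Continue the $i$-th such period until $\mu_n/n<1/i$, which is possible because solo work gives $h_n=O(\sqrt n)$. The welfare is $0$, and Lemma 13 applies.

For (a), let $W^*=\sup_NW_k(N)$, which lies in $[1/2,k/2]$ by (1) and Lemma 3. Fix $\eta>0$. By Lemma 1, some schedule, on $g$ players say, has welfare above $W^*-\eta$. Set aside a player $a^*$, and divide the others into groups with sizes between $M$ and $2M$. Each group has a regular task.

- Two groups each run the construction of rate $x$ with $a^*$ as the leading player. She pays only a fixed number of tokens, so after an initial solo period she can take part in both.
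- Every other group runs disjoint copies of the $g$-player schedule. Fewer than $g$ of its members are left over, and they work alone.

Suppose a task is started in any year and continued forever. By Lemmas 1 and 2, it meets the following guarantee in every year from some point on. For the first kind, the papers written with that group alone give $h_n(a^*)\ge(x-1)n$. For the second kind, every copy has average h-index at least $(W^*-\eta)n$. Call a group *ready* from that point until it is next interrupted.

Wait until all groups are ready, and then promote them one at a time in cyclic order. After each promotion, restart that group's task, and wait until it is ready before promoting the next. At every late time, at most one group is not ready.

It follows that $\underline m(a^*)\ge x-1$. Moreover, at every late time all but at most $1+6M+2g\ln N=o(N)$ players belong to copies that meet their guarantee. So the welfare is at least $W^*-\eta-o(1)$. Every player has peak rate greater than $\overline R_k(r)$, and Lemma 13 applies. Letting $\eta\to0$ slowly enough as $N\to\infty$ completes the proof. ∎

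## 4 Discussion

In this model, the size of the community matters greatly at the top and little on average. The best rate is unbounded in $N$, while the average rate never exceeds $k/2$. With two authors per paper, every gain over a pair requires a play that is not static. With three or more, a fixed hierarchy of token authorships is optimal up to a constant factor.

The rates describe the limit of long careers, and we have not optimized constants. The two-author construction needs extremely large communities, so it establishes a separation between the static and dynamic games and should not be read as a prediction for real departments. Our constructions also use the rule of [9] that one unit of potential earns full authorship. Requiring a minimum share of the work could change the answers.

The equilibria of Theorem 14 rely on the overtaking criterion, under which a player rejects any deviation that leaves her behind infinitely often. We do not claim that their punishments are themselves stable against coalitions. The exact value of $W_2(N)$ also remains open. For even $N$ it lies between $1/2$ and $1$, and we do not know whether any dynamic play has higher welfare than a perfect matching.
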